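\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Tr}{\mathrm{Tr}}

\title{Embedding $\ell_p$ into $\ell_1$ in Linear Time for $p<2$,\\
and a Superlinear Lower Bound for $p=2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many arithmetic operations it takes to embed $\ell_p^n$ into $\ell_1$. For every fixed $1<p<2$ and $\eps>0$, we deterministically construct a $(1+\eps)$-embedding that is computed by a linear circuit with $O(n)$ gates, logarithmic depth, and coefficients bounded by $1$. The random embedding of Johnson and Schechtman is a dense matrix with $\Theta(n^2)$ entries. The deterministic one used by Mahankali and Woodruff in their work on $\ell_1$ low rank approximation has $n^{O(\log n)}$ rows. Our matrix imitates a dense $p$-stable sketch on all inputs at once: for every unit vector $x$, the output coordinates are approximately distributed as a standard $p$-stable variable.

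We next show that this fails at $p=2$. Every bounded-coefficient circuit that embeds $\ell_2^n$ into $\ell_1$ with constant distortion, with both norms normalized as averages, has $\Omega(n\log\log n)$ gates. More generally,
$$\Omega\Big(n\log\min\Big\{\log n,\ \frac1{2-p}\Big\}\Big)$$
gates are needed for $1<p\le2$. The same argument gives an $\Omega(n\log\log n)$ lower bound for the \emph{unitary} Fourier transform in Morgenstern's bounded-coefficient model, where the determinant bound gives nothing.
\end{abstract}

\tableofcontents

\section{Introduction}

Stable random variables are a basic tool for working with the $\ell_p$ norm when $p\le2$. If $Z\in\R^n$ has independent standard $p$-stable coordinates, then $\langle Z,x\rangle$ is distributed as $\|x\|_p$ times a single such variable. This is what makes the median sketch work \cite{Indyk06}. For $p>1$, it also lets one replace the $\ell_p$ norm by an $\ell_1$ norm. For $x\in\R^n$, write $\|x\|_{L_p}=(\frac1n\sum_j|x_j|^p)^{1/p}$. We call $W\in\R^{N\times n}$ a \emph{$K$-embedding of $L_p^n$ into $L_r^N$} if
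\begin{equation}\label{eq:embedding}
\|x\|_{L_p}\le\|Wx\|_{L_r}\le K\|x\|_{L_p}\qquad\text{for all }x\in\R^n .
\end{equation}
For $r=1$ and $K=1+\eps$, one can take $N=O(n)$. This is due to Figiel, Lindenstrauss and Milman \cite{FLM77} for $p=2$, and to Johnson and Schechtman \cite{JS82} for $1<p<2$ (see also \cite{Pisier83}). For $p<2$, Friedland and Gu\'edon \cite{FG13} obtain $N=(1+\eta)n$ with $K=\poly(1/\eta)$. All of these embeddings are dense random matrices.

Mahankali and Woodruff \cite{MW21} needed a deterministic embedding in order to prove hardness of constrained $\ell_1$ low rank approximation. They list all points of an $O(\log n)$-wise independent space of $p$-stable vectors, which gives constant distortion with $n^{O(\log n)}$ rows. For fixed error, limited independence fools a stable linear form with $\poly(n)$ sample points \cite{KNW10}. Karnin \cite{Karnin11} constructs subspaces of proportional dimension on which the $L_p$ and $L_1$ norms are comparable, but as \cite{MW21} point out, this does not give an embedding of $\ell_p^n$. Guruswami, Manohar and Mosheiff \cite{GMM22} show that sparse matrices can preserve the $\ell_p$ norms of \emph{sparse} vectors. For $p=2$, Indyk \cite{Indyk07} gives an explicit embedding with $n^{1+o(1)}$ rows.

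These works mainly measure an embedding by its number of rows. An algorithm that uses the embedding also pays for multiplying by it. For a dense matrix, this costs a factor of $n$ more than reading the input and writing the output. This suggests the following question:
\begin{center}
{\it {\bf Question 1:} Can $\ell_p^n$ be embedded into $\ell_1$ using $O(n)$ arithmetic operations?\\ Can such an embedding be found deterministically?}
\end{center}

We count operations in the bounded-coefficient model of Morgenstern \cite{Morg73}. A \emph{bounded circuit} has $n$ inputs and a sequence of gates. Each gate computes $\alpha u+\beta v$, where $u,v$ are inputs or earlier gates and $|\alpha|,|\beta|\le1$. The outputs are distinct gates, and the \emph{size} is the number of gates. Replacing $1$ by another constant changes the size by a constant factor.

The number of rows needed for an embedding does not distinguish $p<2$ from $p=2$. Neither does Morgenstern's lower bound, which needs large minors, while an embedding may have all its singular values of constant order. So we also ask:
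\begin{center}
{\it {\bf Question 2:} Is it harder to compute an embedding of $\ell_2^n$ into $\ell_1$ than one of $\ell_p^n$, $p<2$?}
\end{center}

\subsection{Our Results}

We answer Question 1 affirmatively for $p<2$, and Question 2 affirmatively for bounded circuits. Logarithms are in base $2$. In upper bounds, constants may depend on $p$ and $r$. For $\eps\in(0,1/4)$, we write $\Gamma(\eps)$ for a quantity of the form $(1/\eps)^{O((\log\log(1/\eps))^2)}$.

\subsubsection{Linear-Time Embeddings for $p<2$}

\begin{theorem}[Embedding in Linear Time]\label{thm:embed}
Let $0<r<p<2$. There is a $(1+\eps)$-embedding of $L_p^n$ into $L_r^N$ that is computed by a bounded circuit of size $n\Gamma(\eps)$ and depth $O(\log(n/\eps))$. In particular, $N\le n\Gamma(\eps)$. The circuit can be constructed deterministically in time $n\cdot\poly(\log n,\Gamma(\eps))$.
\end{theorem}

We know of no earlier linear-time embedding, even a randomized one with constant distortion. Table \ref{table} compares the constructions. Our dependence on $\eps$ is slightly superpolynomial, whereas random matrices achieve a polynomial one.

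\begin{table}[h]
\centering
\begin{tabular}{|ccccc|}
\hline
Paper & Rows & Distortion & Cost of Computing $Wx$ & Construction\\
\hline
\cite{JS82} & $O(n)$ & $1+\eps$ & $O(n^2)$ & randomized\\
\cite{FG13} & $(1+\eta)n$ & $\poly(1/\eta)$ & $O(n^2)$ & randomized\\
\cite{MW21} & $n^{O(\log n)}$ & $O(1)$ & $n^{O(\log n)}$ & deterministic\\
\hline
Theorem \ref{thm:embed} & $O(n)$ & $1+\eps$ & $O(n)$ & deterministic\\
Theorem \ref{thm:tight} & $(1+\eta)n$ & $\poly(1/\eta)$ & $O(n)$ & deterministic\\
\hline
\end{tabular}
\caption{Embeddings of $\ell_p^n$ into $\ell_1$, for fixed $p\in(1,2)$, $\eps$ and $\eta$.}\label{table}
\end{table}

The construction reproduces the whole stable law, and it also covers $p\le1$.

\begin{theorem}[A Stable Sketch for All Vectors in Linear Time]\label{thm:law}
Let $0<p<2$, and let $\theta$ be standard $p$-stable, so that $\Ex e^{it\theta}=e^{-|t|^p}$. There is $R\in\R^{N\times n}$ such that for all $x$ with $\|x\|_p=1$ and all $t\in\R$,
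$$\Big|\Pr_{i\in[N]}[(Rx)_i\le t]-\Pr[\theta\le t]\Big|\le\eps .$$
The matrix $n^{-1/p}R$ has a bounded circuit with the size, depth and construction time stated in Theorem \ref{thm:embed}.
\end{theorem}

Thus the median estimator, applied to $Rx$, is accurate for every $x$.

\begin{remark}
The reduction of \cite{MW21} to constrained $\ell_1$ low rank approximation applies an embedding of $\ell_p^k$ once on each side of a $k\times k$ matrix. Substituting Theorem \ref{thm:embed} turns their $k^{O(\log k)}\times k^{O(\log k)}$ instances into $O(k)\times O(k)$ instances, built in polynomial time.
\end{remark}

\subsubsection{Lower Bounds at and near $p=2$}

\begin{theorem}[Lower Bound for Embeddings]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $1<p\le2$, $n\ge4$, and let $N$ be arbitrary. Every bounded circuit computing a $K$-embedding of $L_p^n$ into $L_1^N$ has size at least
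$$\frac{c\,n}{K^3}\,\log\min\Big\{\log n,\ \frac1{2-p}\Big\}.$$
For $p=2$, this reads $cK^{-3}n\log\log n$.
\end{theorem}

Hence, for $p\in(1,2]$, constant-distortion embeddings have bounded circuits of linear size \emph{if and only if} $p<2$. There is no restriction on the depth. As with any lower bound for bounded circuits, the scale fixed in \eqref{eq:embedding} is part of the statement. We do not know whether $n\log\log n$ is the true order at $p=2$.

The proof has a second consequence. Morgenstern \cite{Morg73} showed that bounded circuits for the Fourier matrix with entries of modulus $1$ have size $\Omega(n\log n)$. Ailon \cite{Ailon16} stressed that this says nothing about the unitary Fourier matrix, and proved a lower bound for that matrix when all intermediate maps are well conditioned. To our knowledge, the following is the first superlinear bound for it in Morgenstern's own model.

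\begin{corollary}[Unitary Fourier Transform]\label{cor:fourier}
A bounded circuit, with real or complex coefficients, for an $n\times n$ unitary matrix whose entries have modulus $n^{-1/2}$ has size $\Omega(n\log\log n)$.
\end{corollary}

\subsection{Our Techniques}

\subsubsection{The Embedding}

\paragraph{Sampling the Large Jumps.}
A stable variable is a sum of randomly signed jumps of size proportional to $u^{-1/p}$, where $u$ runs over a Poisson process on $(0,\infty)$. This representation underlies the embedding of \cite{Pisier83}. Cut it at $u=\Lambda/n$, for a large constant $\Lambda$. The $n$ coordinates of a stable vector have about $\Lambda$ jumps in total below the cut. An expander on $O(n)$ vertices is enough to derandomize these, and the result is a sparse matrix with $O(n)$ rows.

\paragraph{Compressing the Small Jumps.}
The other jumps are what makes a stable matrix dense. They contribute a factor $e^{-G(x)}$ to the characteristic function. Here $G$ resembles a Huber loss: it charges $|x_j|^p$ for large coordinates and is quadratic on small ones. No linear map into a smaller dimension preserves the $\ell_p$ norm. Our main lemma shows that a sparse map into dimension $\delta n$ does preserve $G$, up to small additive error, on the whole $\ell_p$ ball. It is a lossless expander with a small sign matrix at each right vertex. The expander separates the few large coordinates, as in \cite{BGIKS08}, and the signs keep the small coordinates from adding up. This last step needs $p<2$. Similar sign matrices are combined with extractors and expanders in \cite{Indyk07,GLR10}.

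\paragraph{Recursion.}
After compression, we have the same problem in a smaller dimension. We solve it recursively and join the two parts along the edges of an expander, as in \cite{INW94}. Joining multiplies the number of rows, but by less than compression saves, so the costs of the levels decay geometrically. The pattern of compressing, recursing and expanding is borrowed from Spielman's linear-time codes \cite{Spielman96}.

\subsubsection{The Lower Bound}

If $A$ is the weighted adjacency matrix of a circuit, then the circuit computes a submatrix of $(I-A)^{-1}$. Since the circuit is acyclic, $\det(I-A)=1$. Also $I-A$ has bounded norm once the fan-out is bounded, so few of its singular values can be small. This use of a determinant is familiar from L\"uck's approximation theorem \cite{Luck94}. Away from the small singular values, $(I-A)^{-1}$ is close to a polynomial in $A$ and $A^*$, which is a sparse matrix. This gives a sparse plus low rank decomposition in the spirit of Valiant \cite{Valiant77}, with bounded coefficients replacing logarithmic depth. A second polynomial makes the low rank part small in Frobenius norm. Finally, a matrix that is close to a sparse one cannot spread out a random sparse vector, while an embedding of $\ell_2^n$ has to. A related threshold at $p=2$, for kernels of random sparse matrices, appears in \cite{GMM22}.

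\subsection{Paper Outline}

Section \ref{sec:upper} proves Theorems \ref{thm:embed} and \ref{thm:law}. Section \ref{sec:lower} proves Theorem \ref{thm:lower} and Corollary \ref{cor:fourier}. Appendix \ref{app:expander} constructs the expanders we use, and Appendix \ref{app:tight} gives the embedding with $(1+\eta)n$ rows.

\section{$p$-Stable Matrices with Circuits of Linear Size}\label{sec:upper}

\subsection{Preliminaries: Jumps and Expanders}

Fix $p\in(0,2)$ and put $q=(p+2)/2$, so that $p<q<2$. The letters $c,C$ denote positive constants depending only on $p$. For $R\in\R^{N\times n}$, let $R^i$ be its $i$-th row, and let
$$\varphi_R(x)=\frac1N\sum_{i=1}^N\cos\big((Rx)_i\big).$$
Let $J(u)=\kappa u^{-1/p}$, where $\kappa>0$ is chosen so that $\int_0^\infty(1-\cos J(u))\,du=1$. For $\tau\ge0$ and a vector $x$ of any dimension, define
$$G_\tau(x)=\sum_j\int_\tau^\infty\big(1-\cos(x_jJ(u))\big)\,du .$$
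We use two elementary inequalities:
\begin{align}
\sqrt{1-\cos(a+b)}&\le\sqrt{1-\cos a}+\sqrt{1-\cos b},\label{eq:tri}\\
1-\tfrac12\big(\cos(a+b)+\cos(a-b)\big)=1-\cos a\cos b&\le(1-\cos a)+(1-\cos b).\label{eq:sub}
\end{align}
The first holds because $1-\cos a=|1-e^{ia}|^2/2$, and the second because $(1-\cos a)(1-\cos b)\ge0$.

\begin{lemma}[Properties of $G_\tau$]\label{lem:G}
For all vectors $x,y$ and all $\tau,m>0$:
\begin{enumerate}
\item $G_\tau(x)\le G_0(x)=\|x\|_p^p$ and $G_\tau(x)\le C\tau^{1-q/p}\|x\|_q^q$.
\item $G_{\tau/m}(m^{-1/p}x)=G_\tau(x)/m$.
\item $\big|\sqrt{G_\tau(x+y)}-\sqrt{G_\tau(x)}\big|\le\sqrt{G_\tau(y)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both identities follow by rescaling $u$. The bound by $\|x\|_q^q$ follows by integrating $1-\cos a\le2|a|^q$. The last item follows from \eqref{eq:tri} and Minkowski's inequality.
\end{proof}

The next fact comes from powers of the Margulis--Gabber--Galil graph. That graph is a union of $8$ permutations, and its nontrivial normalized eigenvalues have modulus at most $5\sqrt2/8<8^{-1/20}$.

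\begin{fact}[Spectral Expanders; see Theorem 8.2 of \cite{HLW06}]\label{fact:exp}
Let $V$ be a power of $4$ and $E$ a power of $8$. There are explicit permutations $\pi_1,\dots,\pi_E$ of $[V]$ such that the operator $(Pf)(v)=\frac1E\sum_ef(\pi_e(v))$ is symmetric, and $\|Pf\|_2\le E^{-1/20}\|f\|_2$ whenever $f$ has mean zero.
\end{fact}

\begin{fact}[Fooling Products; Theorem 1.1 of \cite{GKM18}]\label{fact:gkm}
For all $m,k,\delta$, there is an explicit generator with outputs in $[m]^k$ and seed length $O(\log(mk/\delta)(\log\log(mk/\delta))^2)$ with the following property. For any functions $f_1,\dots,f_k$ from $[m]$ to the complex unit disk, the expectations of $\prod_if_i(X_i)$ under the generator and under the uniform distribution differ by at most $\delta$.
\end{fact}

We also need lossless expanders whose degree does not depend on $n$. Such graphs were first constructed in \cite{CRVW02}. The following version is proved in Appendix \ref{app:expander}.

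\begin{lemma}[Lossless Expanders for Small Sets]\label{lem:lossless}
There is an absolute constant $C_0$ such that the following holds. Let $\delta\in(0,1/2)$, let $E\ge\delta^{-C_0}$ be a power of $8$, and let $n\ge E^2$. There is an explicit bipartite multigraph with left vertex set $[n]$, left degree $d\le(\delta^{-1}\log E)^{C_0}$, and at most $4nE^{-1/50}$ right vertices, in which every $S\subseteq[n]$ with $|S|\le nE^{-1/10}$ has at least $(1-\delta)d|S|$ neighbors.
\end{lemma}

\subsection{Compressing the Small Jumps}

We start with the sign matrices. Their columns are Gold sequences \cite{Gold68}.

\begin{lemma}[Wide Sign Matrices]\label{lem:signs}
For every integer $b\ge1$ and $\delta\in(0,1/2)$, there are $M\le(b/\delta)^{O(1)}$ and an explicit $H\in\{\pm1\}^{M\times bM}$ such that $\|Hz\|_r^r\le(1+\delta)^2M\|z\|_r^r$ for all $z$ and for $r\in\{p,q\}$.
\end{lemma}
\begin{proof}
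Let $h=\lceil(4b/\delta^2)^{q/(2-q)}\rceil$, and let $M$ be the least power of two with $M\ge\max(b,4h^2/\delta^2)$. Index the rows by $t\in\mathbb F_M$. Index the columns by pairs $(\alpha,\beta)$, with $\alpha$ in a fixed set of $b$ field elements and $\beta\in\mathbb F_M$. The entry is $(-1)^{\Tr(\alpha t^3+\beta t)}$.

Columns with the same $\alpha$ form an orthogonal basis, so $HH^T=bM\cdot I$. Columns with different $\alpha$ have inner product at most $2\sqrt M$ in absolute value. Indeed, for $\alpha\ne0$,
$$\Big(\sum_t(-1)^{\Tr(\alpha t^3+\beta t)}\Big)^2=\sum_s(-1)^{\Tr(\alpha s^3+\beta s)}\sum_t(-1)^{\Tr((\alpha s+\alpha^2s^4)t^2)}\le4M,$$
because $\alpha s+\alpha^2s^4$ has at most four roots.

Let $\|z\|_q=1$. Write $z=z'+z''$, where $z'$ holds the $h$ entries of largest magnitude. Then
$$\frac{\|Hz'\|_2^2}M\le\|z'\|_2^2+\frac{2\|z'\|_1^2}{\sqrt M}\le1+\frac{2h}{\sqrt M}\le1+\delta,\qquad
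\frac{\|Hz''\|_2^2}M\le b\|z''\|_\infty^{2-q}\le b\,h^{-(2-q)/q}\le\frac{\delta^2}4 .$$
Hence $\|Hz\|_{L_r}\le\|Hz\|_{L_2}\le(1+\delta)\|z\|_q\le(1+\delta)\|z\|_r$.
\end{proof}

\begin{lemma}[Compression]\label{lem:compress}
There is an integer $C_1=C_1(p)\ge1$ such that the following holds. Let $\delta\in(0,1/4)$, $\Lambda=\delta^{-C_1}$, $n\ge\Lambda$, and $\tau=\Lambda/n$. One can construct an integer $m\ge1$ and a matrix $B\in\R^{n'\times n}$, with $1\le n'\le\delta n$, such that:
\begin{enumerate}
\item $B$ has a bounded circuit of size $\Lambda n$ and depth $O(\log\Lambda)$.
\item $\|Bx\|_p^p\le(1+\delta)\|x\|_p^p$ for all $x$.
\item $|G_{\tau/m}(Bx)-G_\tau(x)|\le\delta\|x\|_p^p$ whenever $\|x\|_p^p\le1/\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\delta_0=c\delta^2$ for a small constant $c$, and let $\eta=\delta_0^{p/(q-p)}$. Take the graph of Lemma \ref{lem:lossless} with parameters $\delta_0$ and $E$. Take the matrix $H$ of Lemma \ref{lem:signs} with parameters $b=\lceil2d/\delta\rceil$ and $\delta_0$. Then $M\le(\delta^{-1}\log E)^{O(1)}$. We can therefore fix $E=\delta^{-O(1)}$ with $E\ge\delta_0^{-C_0}$ and $8M\le\delta E^{1/50}$. Choose $C_1$ so that
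$$\Lambda\ge\max\big(E^2,\ E^{1/10}/(\delta\eta),\ dM\big).$$

Split each right vertex of degree $D$ into $\lceil D/(bM)\rceil$ vertices of degree at most $bM$. This does not decrease the number of neighbors of any left set. The number of right vertices is now at most $4nE^{-1/50}+nd/(bM)\le\delta n/M$.

For a vector $z$ indexed by the edges, define $\mathbf Hz$ by applying $H$, at each right vertex, to the values on its edges padded with zeros. For $x\in\R^n$, let $z$ assign $x_j$ to every edge at $j$. Set
$$m=dM,\qquad Bx=m^{-1/p}\,\mathbf Hz .$$
There are at most $\delta n$ outputs. Each is a signed sum over the edges at one right vertex, scaled by a number that is at most $1$. So $ndM$ gates suffice, which gives item 1. By Lemma \ref{lem:signs}, $\|Bx\|_p^p\le(1+\delta_0)^2\|x\|_p^p$, which gives item 2.

For item 3, let $X=\|x\|_p^p\le1/\delta$ and $S=\{j:|x_j|^p>\eta\tau\}$. Then $|S|\le n/(\delta\eta\Lambda)\le nE^{-1/10}$. Go through $S$ in decreasing order of $|x_j|$, listing the edges at each vertex. Call a listed edge \emph{first} if no earlier edge in the list has the same right endpoint. Write $z=z^1+z^2+z^3$, where the three parts are supported on the first edges, the other listed edges, and the unlisted edges.

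\begin{claim}
For $i\in\{2,3\}$, we have $G_\tau(z^i)\le C\delta_0dX$ and $G_\tau(\mathbf Hz^i)\le C\delta_0mX$.
\end{claim}
\begin{proof}
For every $k$, the first $k$ vertices of $S$ have at least $(1-\delta_0)dk$ neighbors. So at most $\delta_0dk$ of their edges are not first. Since $|x_j|$ is nonincreasing along the list, summation by parts gives $\|z^2\|_p^p\le\delta_0dX$. By the definition of $S$,
$$\tau^{1-q/p}\|z^3\|_q^q\le\tau^{1-q/p}(\eta\tau)^{q/p-1}dX=\delta_0dX .$$
Applying $\mathbf H$ multiplies each of these two bounds by at most $4M$. Now use Lemma \ref{lem:G}(1).
\end{proof}

Each right vertex meets at most one first edge, and $H$ has entries $\pm1$. Hence $G_\tau(\mathbf Hz^1)/m=G_\tau(z^1)/d$. Moreover, $G_{\tau/m}(Bx)=G_\tau(\mathbf Hz)/m$ by Lemma \ref{lem:G}(2), and $G_\tau(x)=G_\tau(z)/d$. Lemma \ref{lem:G}(3) and the claim now give
$$\Big|\sqrt{G_{\tau/m}(Bx)}-\sqrt{G_\tau(x)}\Big|\le C\sqrt{\delta_0X}.$$
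By item 2, the two square roots sum to at most $3\sqrt X$. So item 3 holds if $c$ is small enough.
\end{proof}

\subsection{Sampling the Large Jumps}

\begin{lemma}[Large Jumps]\label{lem:jumps}
Let $\delta\in(0,1/4)$, $\Lambda\ge1/\delta$, $0\le\sigma\le\tau\le\Lambda/n$, and $F=G_\sigma-G_\tau$. One can construct a matrix $Q$ with $n$ columns, whose number of rows is a power of two, such that whenever $\|x\|_p^p\le1/\delta$,
$$|\varphi_Q(x)-e^{-F(x)}|\le3\delta\qquad\text{and}\qquad1-\varphi_Q(x)\le F(x)+\delta\|x\|_p^p .$$
The matrix $n^{-1/p}Q$ has a bounded circuit of size $n\Lambda^{O((\log\log\Lambda)^2)}$ and depth $O(\log\Lambda)$.
\end{lemma}
\begin{proof}
We first discretize the jumps. Let $\xi=c\delta^{4/p}$ for a small $c$. Let $w$ be the power of two in the interval $(\xi\delta/(8n),\xi\delta/(4n)]$. Put
$$u_\ell=\sigma+\frac\delta{4n}+\ell w,\qquad L=\max\Big(0,\Big\lfloor\frac{\tau-u_0}w\Big\rfloor\Big),\qquad
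\widetilde F(x)=w\sum_{j=1}^n\sum_{\ell=1}^L\big(1-\cos(x_jJ(u_\ell))\big).$$
Note that $nLw\le\Lambda$, so $\widetilde F(x)\le2\Lambda$. Fix $x$ with $X=\|x\|_p^p\le1/\delta$, and omit it from the notation.

\begin{claim}\label{claim:disc}
$|\widetilde F-F|\le2\delta$ and $\widetilde F\le F+\delta X$.
\end{claim}
\begin{proof}
Let $F_0=G_{u_0}-G_{u_L}\le X$. The interval $(u_0,u_L]$ lies in $[\sigma,\tau]$ and misses a part of it of length at most $\delta/(2n)$. So $0\le F-F_0\le\delta$. For $u\in(u_{\ell-1},u_\ell]$, we have $u_\ell/u\le1+\xi$, and hence $0\le J(u)-J(u_\ell)\le\xi J(u)/p$. By \eqref{eq:tri} and Minkowski's inequality,
$$\Big|\sqrt{\widetilde F}-\sqrt{F_0}\Big|^2\le\sum_j\int_0^\infty\min\Big(2,\big(\xi x_jJ(u)/p\big)^2\Big)du=C\xi^pX\le\frac{\delta^4X}9 .$$
Thus $|\widetilde F-F_0|\le\delta^2X\le\delta$, and both statements follow.
\end{proof}

Next we build a matrix that makes at most one jump. Choose a power of two $k\in[4\Lambda^3,16\Lambda^3)$ such that $V=k/w$ is a power of $4$. Then $nL\le V\le n\Lambda^{O(1)}$. Let $Y\in\R^{V\times n}$ have one row $J(u_\ell)e_j^T$ for each $j\in[n]$ and $\ell\in[L]$, and let its other rows be zero. The function $f(v)=\cos((Yx)_v)$ has mean $\mu=1-\widetilde F/k$, and
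\begin{equation}\label{eq:poisson}
|\mu^k-e^{-\widetilde F}|\le k\,\big|\mu-e^{-\widetilde F/k}\big|\le\frac{\widetilde F^2}{2k}\le\frac\delta2 .
\end{equation}

Finally, we add up $k$ pseudorandom rows of $Y$. Apply Fact \ref{fact:exp} on $[V]$, with the least $E$ such that $E^{-1/20}\le\delta/(4k)$. Apply Fact \ref{fact:gkm} with alphabet $[E]\times\{\pm1\}$, length $k$, and error $\delta/4$. Write the output of the generator on seed $y$ as $(e_a(y),s_a(y))_a$, where $a$ ranges over $\{0,1\}^{\log k}$. For every $v\in[V]$, seed $y$, and $z\in\{0,1\}^{\log k}$, let $Q$ have the row
$$\sum_a(-1)^{\langle a,z\rangle}\,s_a(y)\,Y^{\pi_{e_a(y)}(v)} .$$

For fixed $v$ and $z$, the quantity $\exp(i(Qx)_{v,y,z})$ is a product of the kind in Fact \ref{fact:gkm}. Its expectation under the uniform distribution is $(Pf)(v)^k$. So $|\varphi_Q-\Ex_v(Pf)(v)^k|\le\delta/4$. By Fact \ref{fact:exp},
$$\Ex_v\big|(Pf)(v)^k-\mu^k\big|\le k\,\|Pf-\mu\|_{L_2}\le\delta/4 .$$
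Together with \eqref{eq:poisson} and Claim \ref{claim:disc}, this proves the first inequality of the lemma.

For the second, apply \eqref{eq:sub} to one bit of $z$ at a time. This shows that for all reals $t_a$,
$$\Ex_z\Big[1-\cos\Big(\sum_a(-1)^{\langle a,z\rangle}t_a\Big)\Big]\le\sum_a(1-\cos t_a).$$
For fixed $y$, each $\pi_{e_a(y)}(v)$ is uniform on $[V]$. Hence $1-\varphi_Q\le k(1-\mu)=\widetilde F\le F+\delta X$.

The entries of $n^{-1/p}Y$ are at most $\kappa(4/\delta)^{1/p}$. So each coordinate of $n^{-1/p}Yx$ takes $O(\log(1/\delta))$ bounded gates, by repeated doubling. Each row of $Q$ takes at most $k$ more gates, in depth $\log k$. By the seed length in Fact \ref{fact:gkm}, $Q$ has $n\Lambda^{O((\log\log\Lambda)^2)}$ rows.
\end{proof}

\subsection{Embedding Algorithm and Analysis}

The last ingredient adds two distributions almost independently, without multiplying the sizes of their supports.

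\begin{lemma}[Joining Two Matrices]\label{lem:join}
Let $R_1\in\R^{N_1\times n}$ and $R_2\in\R^{N_2\times n}$, where $N_1,N_2$ are powers of two, and let $\lambda\in(0,1/2]$. One can construct a matrix $R=R_1\oplus_\lambda R_2$, each of whose rows is a row of $R_1$ plus or minus a row of $R_2$, such that
$$|\varphi_R-\varphi_{R_1}\varphi_{R_2}|\le\lambda\qquad\text{and}\qquad1-\varphi_R\le(1-\varphi_{R_1})+(1-\varphi_{R_2}).$$
Its number of rows is a power of two between $2\max(N_1,N_2)$ and $\lambda^{-25}\max(N_1,N_2)$.
\end{lemma}
\begin{proof}
Repeat the rows of each matrix evenly until both have $V$ rows, where $V\le2\max(N_1,N_2)$ is a power of $4$. Apply Fact \ref{fact:exp} with $\lambda^{-20}\le E<8\lambda^{-20}$. Take the $2VE$ rows $R_1^v\pm R_2^{\pi_e(v)}$. With $f_i(v)=\cos((R_ix)_v)$, we have $\varphi_R(x)=\Ex_v[f_1(v)(Pf_2)(v)]$. The first inequality follows from Fact \ref{fact:exp}, and the second from \eqref{eq:sub}.
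\end{proof}

By Lemma \ref{lem:G}(1) and $\|y\|_q\le\|y\|_p$, there is an integer $C_2=C_2(p)\ge1$ such that for $\delta\in(0,1/4)$,
\begin{equation}\label{eq:last}
G_{\delta^{-C_2}}(y)\le\delta\|y\|_p^p\qquad\text{whenever }\|y\|_p^p\le1/\delta .
\end{equation}
The construction is shown in Algorithm \ref{alg}. It has $\tau_1\le\dots\le\tau_{h-1}\le1\le\tau_h$ and $\sigma_{i+1}\le\tau_i$. Hence $\sigma_i\le\tau_i\le\delta_i^{-C_1-C_2}/n_i$ for every $i$, so the calls to Lemma \ref{lem:jumps} are valid.

\begin{algorithm}
\caption{Constructing a matrix that acts as a $p$-stable sketch on every vector. Level $i$ works in dimension $n_i$ and makes the jumps with $u\in[\sigma_i,\tau_i]$.}\label{alg}
\begin{algorithmic}
\Require $n\ge1$, $\eps\in(0,1/4)$
\Ensure $R\in\R^{N\times n}$
\Procedure{StableMatrix}{$n,\eps$}
\State Let $\lambda_i=\eps/(40i^2)$, $\delta_i=\lambda_i^{26}$ and $\Lambda_i=\delta_i^{-C_1}$ for all $i\ge1$
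\State $i\gets1$, $n_1\gets n$, $\sigma_1\gets0$
\While{$n_i\ge\Lambda_i$}
  \State $(B_i,m_i)\gets$ Lemma \ref{lem:compress} in dimension $n_i$, with parameter $\delta_i$
  \State $\tau_i\gets\Lambda_i/n_i$, \ $\sigma_{i+1}\gets\tau_i/m_i$, \ $n_{i+1}\gets$ the number of rows of $B_i$
  \State $i\gets i+1$
\EndWhile
\State $h\gets i$, \ $\tau_h\gets\delta_h^{-C_2}$
\State $Q_i\gets$ Lemma \ref{lem:jumps} in dimension $n_i$, with parameters $\delta_i,\ \delta_i^{-C_1-C_2},\ \sigma_i,\ \tau_i$, for $i=1,\dots,h$
\State $R_h\gets Q_h$
\For{$i=h-1$ down to $1$}
  \State $R_i\gets Q_i\oplus_{\lambda_i}(R_{i+1}B_i)$
\EndFor
\State \Return the matrix $R$ consisting of the rows of $R_1$ and of $-R_1$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Correctness and Cost of Algorithm \ref{alg}]\label{thm:main}
The output $R$ satisfies
\begin{align}
|\varphi_R(x)-e^{-\|x\|_p^p}|&\le\eps&&\text{whenever }\|x\|_p^p\le1/\eps,\label{eq:cf}\\
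1-\varphi_R(x)&\le2\|x\|_p^p&&\text{for all }x.\label{eq:tail}
\end{align}
The matrix $n^{-1/p}R$ has a bounded circuit of size $n\Gamma(\eps)$ and depth $O(\log(n/\eps))$, which can be constructed in time $n\cdot\poly(\log n,\Gamma(\eps))$.
\end{theorem}
\begin{proof}
Let $X=\|x\|_p^p$. Inequality \eqref{eq:tail} is trivial for $X>1/\eps$, so assume $X\le1/\eps$. Put $x^{(1)}=x$ and $x^{(i+1)}=B_ix^{(i)}$. By Lemma \ref{lem:compress}(2),
$$\|x^{(i)}\|_p^p\le X\prod_j(1+\delta_j)\le2X\le1/\delta_i .$$
Let $F_i=G_{\sigma_i}(x^{(i)})-G_{\tau_i}(x^{(i)})$. We have $G_{\sigma_1}(x^{(1)})=X$. For $i<h$, Lemma \ref{lem:compress}(3) gives $|G_{\sigma_{i+1}}(x^{(i+1)})-G_{\tau_i}(x^{(i)})|\le2\delta_iX$. By \eqref{eq:last}, $G_{\tau_h}(x^{(h)})\le2\delta_hX$. Telescoping,
\begin{equation}\label{eq:telescope}
\Big|\sum_{i=1}^hF_i-X\Big|\le2X\sum_{i=1}^h\delta_i .
\end{equation}
By Lemma \ref{lem:join} and induction, $\varphi_R(x)$ is within $\sum_i\lambda_i$ of $\prod_i\varphi_{Q_i}(x^{(i)})$. By Lemma \ref{lem:jumps}, this product is within $3\sum_i\delta_i$ of $\exp(-\sum_iF_i)$. With \eqref{eq:telescope}, we get
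$$|\varphi_R(x)-e^{-X}|\le\sum_i\big(\lambda_i+3\delta_i+2\delta_i/\eps\big)\le3\sum_i\lambda_i\le\eps .$$
The second inequalities of the same two lemmas give
$$1-\varphi_R(x)\le\sum_i\big(1-\varphi_{Q_i}(x^{(i)})\big)\le\sum_i(F_i+2\delta_iX)\le X+4X\sum_i\delta_i\le2X .$$

We now count gates. The circuit first computes all the vectors $x^{(i)}$ and $n^{-1/p}Q_ix^{(i)}$. Let $\psi(t)=\log t\cdot(\log\log t)^2$. Since $n_i\le n$, Lemmas \ref{lem:compress} and \ref{lem:jumps} show that level $i$ takes at most $n_i\Gamma_i$ bounded gates, where $\Gamma_i=2^{O(\psi(i/\eps))}$. This also bounds the number of rows of $Q_i$. The circuit then computes $n^{-1/p}R_ix^{(i)}$ for $i=h-1,\dots,1$, with one gate per row.

Let $N_i$ be the number of rows of $R_i$. For $i<h$, Lemma \ref{lem:join} gives
$$2N_{i+1}\le N_i\le\lambda_i^{-25}\max(n_i\Gamma_i,N_{i+1}).$$
Hence $\sum_iN_i\le2N_1$ and $N_1\le\max_in_i\Gamma_i\prod_{j\le i}\lambda_j^{-25}$. On the other hand, $n_i\le n\prod_{j<i}\lambda_j^{26}$. So the total size is at most
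$$O(n)\sum_{i\ge1}2^{-i}\lambda_i^{-25}\Gamma_i=O(n)\sum_{i\ge1}2^{-i+O(\psi(i/\eps))}.$$
For $i\le1/\eps$, we have $\psi(i/\eps)=O(\psi(1/\eps))$. For larger $i$, we have $\psi(i/\eps)\le\psi(i^2)=o(i)$, so those terms sum to $O(1)$. The size is therefore $n\Gamma(\eps)$.

Level $i$ contributes depth $O(\log(1/\delta_i))$. Since $n_h\ge1$, we have $\sum_{i<h}\log(1/\delta_i)\le\log n$ and $h\le1+\log n$. So the depth is $O(\log(n/\eps))$. All graphs and generators used are explicit, so the construction takes time $\poly(\log n,\Gamma(\eps))$ per gate.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:embed} and \ref{thm:law}]
Run Algorithm \ref{alg} with a parameter $\eps'$ in place of $\eps$. Let $\|x\|_p=1$, and let $Z=(Rx)_i$ for a uniform $i$. This variable is symmetric, so its characteristic function is $t\mapsto\varphi_R(tx)$. For $t>0$, put $\Delta(t)=|\varphi_R(tx)-e^{-t^p}|$. By Theorem \ref{thm:main}, $\Delta(t)\le\min(2,2t^p)$ for all $t$, and $\Delta(t)\le\eps'$ for $t\le T:=(\eps')^{-1/p}$.

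For $0<r<p$, there is a constant $c_r$ with $|a|^r=c_r\int_0^\infty(1-\cos ta)\,t^{-1-r}dt$ for all real $a$. Splitting the integral at $1/T$ and $T$,
$$\big|\Ex|Z|^r-\Ex|\theta|^r\big|\le c_r\int_0^\infty\Delta(t)\,t^{-1-r}dt=O\big((\eps')^{1-r/p}+(\eps')^{r/p}\big).$$
Take $\eps'=\eps^C$ for a large constant $C$. Then a constant multiple of $n^{-1/p}R$ is a $(1+\eps)$-embedding. The constant factor costs $O(N)$ gates. This proves Theorem \ref{thm:embed}.

The density of $\theta$ is bounded. So Esseen's smoothing inequality \cite[Section XVI.3]{Feller} gives
$$\sup_t\big|\Pr[Z\le t]-\Pr[\theta\le t]\big|\le\frac2\pi\int_0^T\frac{\Delta(t)}t\,dt+O(1/T)=O\big(\eps'\log(1/\eps')+(\eps')^{1/p}\big).$$
This proves Theorem \ref{thm:law}.
\end{proof}

\begin{remark}
We have described the coefficients as real numbers. Since the depth is $O(\log(n/\eps))$, truncating them to $O(\log(n/\eps))$ bits changes each entry of $R$ by at most $(\eps/n)^C$, for any desired constant $C$. This moves each coordinate of $Rx$ by at most $n(\eps/n)^C\|x\|_p$, which can be absorbed in the errors of Theorems \ref{thm:embed} and \ref{thm:law}.
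\end{remark}

\section{A Superlinear Lower Bound for $p=2$}\label{sec:lower}

\subsection{Preliminaries: Change of Density}

In this section all constants are absolute. We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. A matrix is \emph{$\Delta$-sparse} if each of its rows and columns has at most $\Delta$ nonzero entries. An embedding may have large spectral norm, but this can be repaired by rescaling its rows.

\begin{fact}[Little Grothendieck Theorem, Dual Form; see Section 5 of \cite{Pisier12}]\label{fact:groth}
Suppose $W\in\R^{N\times n}$ satisfies $\|Wx\|_{L_1}\le K\|x\|_{L_2}$ for all $x$. Then $W=\mathrm{diag}(g)W'$, where $g\ge0$, $\|g\|_{L_2}\le1$, and $\|W'x\|_{L_2}\le\sqrt{\pi/2}\,K\|x\|_{L_2}$ for all $x$.
\end{fact}

\subsection{Small Circuits Compute Nearly Sparse Matrices}

\begin{theorem}[Sparse Approximation of Bounded Circuits]\label{thm:sparse}
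Let $R$ be a real or complex $N\times n$ matrix with $\|R\|\le1$. Suppose $R$ has a bounded circuit of size at most $\rho n$, where $\rho\ge1$. Then for every $\gamma\in(0,1)$, there is a $\Delta$-sparse matrix $S$ with
$$\|R-S\|_F^2\le\gamma^2n\qquad\text{and}\qquad\log\log\Delta=O(\rho/\gamma^3).$$
\end{theorem}
\begin{proof}
Replace every fan-out larger than two by a binary tree of gates that copy their input. The new circuit has $\nu\le4\rho n$ nodes, including the inputs. Every node has in-degree and out-degree at most two. Let $A$ be the $\nu\times\nu$ matrix in which $A_{vu}$ is the coefficient of node $u$ in gate $v$, and let $T=I-A$. Then $R$ is the submatrix of $T^{-1}$ whose rows are the outputs and whose columns are the inputs.

Every row and column of $A$ has $\ell_1$ norm at most $2$, so $\|T\|\le3$. In topological order, $A$ is strictly triangular, so $\det T=1$. Let
$$t=\gamma^3n/512,\qquad\vartheta=3^{-4\rho n/t}.$$
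The singular values of $T$ are at most $3$ and have product $1$. Since $\vartheta^t3^\nu\le1$, at most $t$ of them are smaller than $\vartheta$. Put $k=\lceil9\vartheta^{-2}\ln(4/(\gamma\vartheta))\rceil$, and note that $k=2^{O(\rho/\gamma^3)}$.

\begin{claim}
There is a $5^{2k}$-sparse matrix $S_0$ with $\|S_0\|\le k$, such that $R-S_0$ is the sum of a matrix of rank at most $t$ and a matrix of norm at most $\gamma/4$.
\end{claim}
\begin{proof}
Let $U=\frac19\sum_{i=0}^{k-1}(I-T^*T/9)^iT^*$. Then $\|U\|\le k$, and
$$T^{-1}-U=(I-T^*T/9)^k\,T^{-1}.$$
The singular values of this difference are $(1-\sigma^2/9)^k/\sigma$, where $\sigma$ runs over those of $T$. For $\sigma\ge\vartheta$, this is at most $e^{-k\vartheta^2/9}/\vartheta\le\gamma/4$. An entry $U_{vu}$ can be nonzero only if $u$ and $v$ are within distance $2k$ in the undirected graph of the circuit, which has maximum degree $4$. Let $S_0$ be the submatrix of $U$ in the position of $R$.
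\end{proof}

The low rank error may have a very large norm. We reduce it by damping the large singular values of $S_0$. Let $\lambda=\gamma/32$, $k'=\lceil\lambda k^2\rceil$, and
$$S=S_0\Big(I-\frac\lambda{k'}S_0^*S_0\Big)^{k'}.$$
This keeps the singular vectors of $S_0$, and replaces each singular value $\sigma\in[0,k]$ by $\sigma'=\sigma(1-\lambda\sigma^2/k')^{k'}$. We always have $0\le\sigma'\le\sigma e^{-\lambda\sigma^2}\le\lambda^{-1/2}$. If $\sigma\le2$, then also $0\le\sigma-\sigma'\le\lambda\sigma^3\le\gamma/4$.

By the claim and $\|R\|\le1$, at most $t$ singular values of $S_0$ exceed $2$. So $S_0-S$ is also a matrix of rank at most $t$ plus one of norm at most $\gamma/4$. It follows that at most $2t$ singular values of $R-S$ exceed $\gamma/2$. None of them exceeds $1+\lambda^{-1/2}\le2\lambda^{-1/2}$. Therefore
$$\|R-S\|_F^2\le2t\cdot\frac4\lambda+\frac{\gamma^2n}4\le\gamma^2n .$$
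Finally, $S$ is $\Delta$-sparse for $\Delta=5^{2k}(1+5^{4k})^{k'}$, and $\log\Delta=O(k^3)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fourier}]
The circuit has $\rho n$ gates for some $\rho\ge1$. Apply Theorem \ref{thm:sparse} with $\gamma=1/2$. All entries of $R$ have modulus $n^{-1/2}$, so $\|R-S\|_F^2\ge n-\Delta$. Hence $\Delta\ge3n/4$, and $\rho=\Omega(\log\log n)$.
\end{proof}

\subsection{Lower Bound for Embeddings}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $W$ be the embedding and $s$ the size of its circuit. Since $W$ is injective, $s\ge N\ge n$. Since $\|x\|_{L_p}\le\|x\|_{L_2}$, Fact \ref{fact:groth} applies. Replace each $g_i$ by $\max(g_i,1)$, and let $W'=\mathrm{diag}(g)^{-1}W$. Then
$$\|g\|_{L_2}\le\sqrt2\qquad\text{and}\qquad\|W'x\|_{L_2}\le2K\|x\|_{L_2}\quad\text{for all }x.$$
Let $\beta=2K\sqrt{N/n}\ge1$ and $R=W'/\beta$. Then $\|R\|\le1$. The matrix $R$ is obtained by scaling down the rows of $W$, so it has a bounded circuit of size at most $2s$. Apply Theorem \ref{thm:sparse} with $\gamma=1/(9K)$. We get a $\Delta$-sparse $S$ with $\|R-S\|_F^2\le\gamma^2n$ and $\log\log\Delta=O(K^3s/n)$.

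Let $D=\min(n,2^{1/(2-p)})$, with $D=n$ when $p=2$. Let $x$ have independent random signs on a uniformly random set of $\lceil n/D\rceil$ coordinates, and zeros elsewhere. Its density $\alpha=\lceil n/D\rceil/n$ lies in $[1/D,2/D]$. We have $\|x\|_{L_2}=\sqrt\alpha$, $\Ex[xx^T]=\alpha I$, and
\begin{equation}\label{eq:lb}
\|Wx\|_{L_1}\ge\|x\|_{L_p}=\alpha^{\frac{2-p}{2p}}\sqrt\alpha\ge2^{-\frac1{2p}}\sqrt\alpha\ge\tfrac23\sqrt\alpha .
\end{equation}

Let $\Omega$ be the support of $Sx$. Outside $\Omega$, the vector $W'x$ agrees with $\beta(R-S)x$. By the Cauchy--Schwarz inequality,
$$\|Wx\|_{L_1}\le\|g1_\Omega\|_{L_2}\,\|W'x\|_{L_2}+\beta\,\|g\|_{L_2}\,\|(R-S)x\|_{L_2}.$$
Each row of $S$ has at most $\Delta$ nonzero entries, so each index lies in $\Omega$ with probability at most $\alpha\Delta$. Thus $\Ex\|g1_\Omega\|_{L_2}^2\le2\alpha\Delta$. Also $\Ex\|(R-S)x\|_{L_2}^2=\alpha\|R-S\|_F^2/N\le\alpha\gamma^2n/N$. Hence
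$$\Ex\|Wx\|_{L_1}\le3K\sqrt\alpha\,\big(\sqrt{\alpha\Delta}+\gamma\big).$$
Comparing this with \eqref{eq:lb} gives $\sqrt{\alpha\Delta}\ge1/(9K)$, and so $D\le162K^2\Delta$. We conclude that $\log\log D=O(K^3s/n)$, which is the stated bound.
\end{proof}

\appendix

\section{Lossless Expanders for Small Sets}\label{app:expander}

We follow the zig-zag approach of Capalbo, Reingold, Vadhan and Wigderson \cite{CRVW02}. Only small sets need to expand, so the following graphs can serve as the small components.

\begin{fact}[Theorems 1.3 and 3.5 of \cite{GUV09}, with $\alpha=1/200$]\label{fact:guv}
For all $2\le K\le A$ and $\delta\in(0,1/2)$, there is an explicit bipartite graph with $A$ left vertices, left degree $d\le(\delta^{-1}\log A)^{O(1)}$, and at most $d^2K^{1.005}$ right vertices, in which every left set $S$ with $|S|\le K$ has at least $(1-\delta)d|S|$ neighbors.
\end{fact}

\begin{proof}[Proof of Lemma \ref{lem:lossless}]
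Let $A=E^2$, and let $V$ be the least power of $4$ with $VA\ge n$. Then $VA\le4n$. View $[n]$ as a subset of $[V]\times[A]$, and take $\pi_e$ and $P$ from Fact \ref{fact:exp}. Apply Fact \ref{fact:guv} twice, with error $\delta/3$, to get neighbor functions
$$\Phi_1:[A]\times[d_1]\to[E],\qquad\Phi_2:([A]\times[d_1])\times[d_2]\to[\lfloor E^{1.98}\rfloor].$$
The first expands sets of size at most $K_1=\lceil E^{0.99}\rceil$, and the second expands sets of size at most $E^{1.95}$. For large $C_0$, we have $d_1,d_2\le(\delta^{-1}\log E)^{O(1)}\le E^{0.001}$, so the right vertices fit in the stated ranges.

Our graph has left degree $d=d_1d_2$. The neighbor of $(v,a)$ with label $(y,y')$ is
$$\big(\pi_{\Phi_1(a,y)}(v),\ \Phi_2((a,y),y')\big).$$
There are at most $VE^{1.98}\le4nE^{-1/50}$ right vertices.

Fix $S$ with $|S|\le nE^{-0.1}$. Let $S_v=\{a:(v,a)\in S\}$ and $f(v)=|S_v|/A$. Split each $S_v$ into $\lceil|S_v|/K_1\rceil$ pieces of size at most $K_1$. For each piece and each of its $\Phi_1$-neighbors $e$, \emph{keep} one triple $(v,a,y)$ with $a$ in the piece and $\Phi_1(a,y)=e$. At least $(1-\delta/3)d_1|S|$ triples are kept.

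Send a kept triple to the vertex $\pi_{\Phi_1(a,y)}(v)$. Let $\ell(u)$ be the number of triples sent to $u$. For each $v$ and $e$, at most $|S_v|/K_1+1$ triples are kept. Since $P$ is symmetric,
$$\ell(u)\le E+g(u),\qquad\text{where }g=E^{0.01}A\cdot Pf .$$
Since $0\le f\le1$, Fact \ref{fact:exp} gives
$$\|Pf\|_2^2\le\Big(\frac{|S|}{VA}+E^{-0.1}\Big)\sum_vf(v)\le\frac{2E^{-0.1}|S|}A,\qquad\text{so}\qquad\|g\|_2^2\le2E^{1.92}|S| .$$
Call $u$ \emph{overloaded} if $\ell(u)>E^{1.95}$. In that case $\ell(u)\le2g(u)$. So the number of triples sent to overloaded vertices is at most
$$E^{-1.95}\cdot4\|g\|_2^2\le8E^{-0.03}|S|\le\delta|S|/3 .$$

Two triples sent to the same $u$ have different pairs $(a,y)$, because each $\pi_e$ is a permutation. If $u$ is not overloaded, these pairs have at least $(1-\delta/3)d_2\ell(u)$ neighbors under $\Phi_2$. Summing over such $u$, the set $S$ has at least $(1-\delta/3)(1-2\delta/3)d|S|\ge(1-\delta)d|S|$ neighbors.
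\end{proof}

\section{Reducing the Dimension to $(1+\eta)n$}\label{app:tight}

Friedland and Gu\'edon \cite{FG13} stack the identity on top of a short random matrix. We can replace the random matrix by one compression step followed by our embedding. Their exponent of $1/\eta$ is optimal, and we do not try to match it.

\begin{theorem}[Linear-Time Embedding with $(1+\eta)n$ Rows]\label{thm:tight}
Let $1<p<2$ and $\eta\in(0,1/2)$. One can deterministically construct a $\poly(1/\eta)$-embedding of $L_p^n$ into $L_1^N$, with $N\le(1+\eta)n$, that has a bounded circuit of size $n\cdot\poly(1/\eta)$.
\end{theorem}
\begin{proof}
For $r=1$ and $\eps=1/5$, Theorem \ref{thm:embed} embeds $L_p^{n'}$ using at most $C_3n'$ rows, for some $C_3=C_3(p)\ge1$. Let $\delta=\eta/(5C_3)$ and $\Lambda=\delta^{-C_1}$. If $n<\Lambda$, a multiple of the identity is a $\Lambda$-embedding. Otherwise, take $B$ and $\tau$ from Lemma \ref{lem:compress}, and pad $B$ with zero rows so that $n'=\lfloor\delta n\rfloor$. Scaling the embedding of $L_p^{n'}$ by a factor of at most $2/\delta$ gives a matrix $W'$ with
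$$\|y\|_p\le n^{1/p-1}\|W'y\|_1\le2\|y\|_p\qquad\text{for all }y .$$
Let $Wx=(x,W'Bx)$, and suppose $\|x\|_p=1$. Then $n^{1/p-1}\|Wx\|_1\le5$.

If $G_\tau(x)\ge1/2$, then $\|Bx\|_p^p\ge G_{\tau/m}(Bx)\ge1/4$ by Lemma \ref{lem:compress}(3). Otherwise, since $1-\cos a\le|a|$,
$$\frac12\le G_0(x)-G_\tau(x)\le\|x\|_1\int_0^\tau J(u)\,du=C\Lambda^{1-1/p}\,n^{1/p-1}\|x\|_1 .$$
In both cases $n^{1/p-1}\|Wx\|_1\ge c/\Lambda$. A final rescaling by a factor of $\poly(1/\eta)$ gives \eqref{eq:embedding}. Each rescaling costs $O(\log(1/\eta))$ gates per output.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Ailon16} N. Ailon. An $\Omega((n\log n)/R)$ lower bound for Fourier transform computation in the $R$-well conditioned model. \emph{ACM Trans. Comput. Theory} 8, 2016.
\bibitem{BGIKS08} R. Berinde, A. Gilbert, P. Indyk, H. Karloff, M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. \emph{Allerton}, 2008.
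\bibitem{CRVW02} M. Capalbo, O. Reingold, S. Vadhan, A. Wigderson. Randomness conductors and constant-degree lossless expanders. \emph{STOC}, 2002.
\bibitem{Feller} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley, 1971.
\bibitem{FLM77} T. Figiel, J. Lindenstrauss, V. Milman. The dimension of almost spherical sections of convex bodies. \emph{Acta Math.} 139, 1977.
\bibitem{FG13} O. Friedland, O. Gu\'edon. Sparsity and non-Euclidean embeddings. arXiv:1107.0992.
\bibitem{Gold68} R. Gold. Maximal recursive sequences with 3-valued recursive cross-correlation functions. \emph{IEEE Trans. Inform. Theory} 14, 1968.
\bibitem{GKM18} P. Gopalan, D. Kane, R. Meka. Pseudorandomness via the discrete Fourier transform. \emph{SIAM J. Comput.} 47, 2018. arXiv:1506.04350.
\bibitem{GLR10} V. Guruswami, J. Lee, A. Razborov. Almost Euclidean subspaces of $\ell_1^N$ via expander codes. \emph{Combinatorica} 30, 2010.
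\bibitem{GMM22} V. Guruswami, P. Manohar, J. Mosheiff. $\ell_p$-spread and restricted isometry properties of sparse random matrices. arXiv:2108.13578.
\bibitem{GUV09} V. Guruswami, C. Umans, S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes. \emph{J. ACM} 56, 2009.
\bibitem{HLW06} S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. \emph{Bull. Amer. Math. Soc.} 43, 2006.
\bibitem{INW94} R. Impagliazzo, N. Nisan, A. Wigderson. Pseudorandomness for network algorithms. \emph{STOC}, 1994.
\bibitem{Indyk06} P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. \emph{J. ACM} 53, 2006.
\bibitem{Indyk07} P. Indyk. Uncertainty principles, extractors, and explicit embeddings of $\ell_2$ into $\ell_1$. \emph{STOC}, 2007.
\bibitem{JS82} W. Johnson, G. Schechtman. Embedding $\ell_p^m$ into $\ell_1^n$. \emph{Acta Math.} 149, 1982.
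\bibitem{Karnin11} Z. Karnin. Deterministic construction of a high dimensional $\ell_p$ section in $\ell_1^n$ for any $p<2$. \emph{STOC}, 2011.
\bibitem{KNW10} D. Kane, J. Nelson, D. Woodruff. On the exact space complexity of sketching and streaming small norms. \emph{SODA}, 2010.
\bibitem{Luck94} W. L\"uck. Approximating $L^2$-invariants by their finite-dimensional analogues. \emph{Geom. Funct. Anal.} 4, 1994.
\bibitem{MW21} A. Mahankali, D. Woodruff. Optimal $\ell_1$ column subset selection and a fast PTAS for low rank approximation. \emph{SODA}, 2021.
\bibitem{Morg73} J. Morgenstern. Note on a lower bound on the linear complexity of the fast Fourier transform. \emph{J. ACM} 20, 1973.
\bibitem{Pisier83} G. Pisier. On the dimension of the $\ell_p^n$-subspaces of Banach spaces, for $1\le p<2$. \emph{Trans. Amer. Math. Soc.} 276, 1983.
\bibitem{Pisier12} G. Pisier. Grothendieck's theorem, past and present. \emph{Bull. Amer. Math. Soc.} 49, 2012.
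\bibitem{Spielman96} D. Spielman. Linear-time encodable and decodable error-correcting codes. \emph{IEEE Trans. Inform. Theory} 42, 1996.
\bibitem{Valiant77} L. Valiant. Graph-theoretic arguments in low-level complexity. \emph{MFCS}, 1977.
\end{thebibliography}

\end{document}
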